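# HOW LARGE A STEP CAN A DEEP LINEAR RESNET TAKE?

Claude

*Autonomous unpublished manuscript*

## Abstract

Which learning rates can be made stable by choosing how a predictor is factored? Let $P$ be the predictor of a depth-$L$ linear network, $E$ the gradient of the loss at $P$, and $\varrho$ the spectral radius of $P^\top E$. For invertible $P$ and $E$ and large depth, we prove that a compact set of learning rates can be made one-step stable if its logarithmic capacity is below $1/\varrho$, and cannot if it is above. The best stability threshold therefore tends to $4/\varrho$, whatever the curvature of the loss. For whitened least squares, the same constant asymptotically bounds the total length of the learning rates at which the loss stays bounded forever. For zero-target identity regression, the best threshold is exactly $2^{2-1/L}$, and a damped Chebyshev factorization converges at every step size up to $4-O(\log L/L)$, whereas the balanced factorization diverges above $2$. We also determine the worst threshold when every factor is $\varepsilon$-close to the identity. It equals $2$ until $\varepsilon\asymp L^{-5/4}$, stays near $2$ until $L\varepsilon=\log L+O(1)$, and then collapses to order $Le^{-2L\varepsilon}$.

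## 1 Introduction

Two networks with the same predictor

$$P(F)=F_L\cdots F_1,\qquad F_\ell=I+W_\ell,$$

can react very differently to a step of gradient descent (GD). Anonymous (2027) measures this by the *connected one-step threshold* $\eta_{\rm conn}(F)$, the right endpoint of the interval of step sizes, starting at zero, that do not increase the loss. For $P=I$ and zero target, that paper shows that imbalance can make the threshold exponentially small. It also shows that near the balanced factorization the threshold is $2+O_L(\varepsilon^2)$ at fixed depth.

We ask the opposite question: *how much stability can a factorization create, and what stops it from creating more?*

**A conserved coefficient.** After one step, the predictor is a polynomial in the step size. Up to sign, its coefficient of degree $L$ is the product of the layer gradients,

$$G_L\cdots G_1=E(P^\top E)^{L-1},$$

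which does not depend on the factorization. A polynomial with a fixed leading coefficient cannot be small on a long set. This gives a ceiling valid at every width, and the coefficient can be followed through all later iterations.

**The ceiling is the only obstruction.** With hidden layers twice as wide as the input, all coefficients of degrees $2,\dots,L-1$ can be prescribed to any accuracy. We deduce

$$\lim_{L\to\infty}\ \sup_{P(F)=P}\eta_{\rm conn}(F)=\frac4\varrho .$$

For least squares, the linearized network has a threshold of order at most $1/L$ at every factorization. The true optimum is thus larger by a factor of order $L$.

**Near the identity.** At fixed depth, the balanced factorization turns out to be a local *minimizer* of the threshold. As depth grows, noncommutativity overturns this at distance $L^{-5/4}$, and the threshold collapses at distance $(\log L)/L$.

**Contributions.** We prove (i) factorization-independent ceilings for one step and for the whole trajectory; (ii) a capacity criterion for the sets of learning rates that can be stabilized; (iii) for zero target, the exact optimum over factorizations of the identity and an asymptotically optimal convergence window; and (iv) a depth-uniform near-identity law with matching upper and lower bounds.

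## 2 Related Work

**Sharpness and step size.** Linear stability of global minima limits the step size of deep linear networks (Nar and Sastry, 2018; Mulayoff and Michaeli, 2020; Marion and Chizat, 2024). Fang et al. (2026) determine the least sharpness exactly. The telescoping product in Lemma 3.1 already underlies the sharpness bound of Mulayoff and Michaeli. We use it away from minima, as a leading coefficient, to control the full nonlinear step.

**Large-step dynamics.** Liang and Montúfar (2025) find the exact critical step for depth-two scalar factorization. For zero target, their formula is maximized by balanced factors. Theorem 6.2 shows that balance is no longer optimal at greater depth. Sohl-Dickstein (2024) observes fractal sets of trainable learning rates, and our measure bounds apply to such sets too. The closest work is Anonymous (2027), from which we take the threshold, the identity problem and the recursive polar gauge. It lists the lack of depth uniformity in its perturbative result as a limitation.

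**Polynomials in the learning rate.** Hayou (2025) uses the polynomial dependence of linear networks on the learning rate to prove learning-rate transfer at large width. Chebyshev polynomials and their damped versions are classical in stabilized integrators (van der Houwen and Sommeijer, 1980) and step-size schedules (Agarwal et al., 2021). We borrow that design, placing the nodes in the layer scales while keeping the step size constant.

## 3 Setup and the Response Polynomial

**Model and objective.** Let $L\ge2$ and $F_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, with $d_0=d_L=d$. A factorization is *square* if every $d_\ell=d$. The loss is $\mathcal L(F)=\varphi(P(F))$, where $\varphi$ is continuously differentiable and has bounded sublevel sets. *Least squares with target $\Phi$* means $\varphi(P)=\frac12\|P-\Phi\|_F^2$. Put

$$E=\nabla\varphi(P),\qquad Q_\ell=F_L\cdots F_{\ell+1},\qquad R_\ell=F_{\ell-1}\cdots F_1,$$

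so that the layer gradients are $G_\ell=Q_\ell^\top ER_\ell^\top$. The *response polynomial* and the *stable set* are

$$M_F(\eta)=(F_L-\eta G_L)\cdots(F_1-\eta G_1),\qquad \mathcal S(F)=\{\eta\ge0:\varphi(M_F(\eta))\le\varphi(P)\}.$$

The component of $\mathcal S(F)$ containing zero ends at $\eta_{\rm conn}(F)$. We use raw step sizes, so the normalized threshold of Anonymous (2027) is $L\eta_{\rm conn}$.

**Lemma 3.1 (Gradient product).** *For every factorization of $P$,*

$$G_L\cdots G_1=\Lambda:=E(P^\top E)^{L-1}.$$

*Proof.* We have $Q_L=R_1=I$ and $R_{\ell+1}^\top Q_\ell^\top=P^\top$ for $\ell<L$. □

The *identity problem* is least squares with $P=I$ and $\Phi=0$. Its square factorizations satisfy $G_\ell=(R_\ell Q_\ell)^\top=F_\ell^{-\top}$.

**Classical tools.** Write $|K|$ for Lebesgue measure, $\operatorname{cap}K$ for logarithmic capacity, and $T_n$ for the Chebyshev polynomial.

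- **(P1)** For a real monic $q$ of degree $n$, $|\{x\in\mathbb R:|q(x)|\le m\}|\le4(m/2)^{1/n}$ (Pólya, 1928).
- **(P2)** For compact nonempty $K\subset\mathbb R$, let $t_n$ be the minimum of $\max_K|q|$ over real monic $q$ of degree $n$. Then $t_n\ge(\operatorname{cap}K)^n$ and $t_n^{1/n}\to\operatorname{cap}K$. Also, $\operatorname{cap}[0,H]=H/4$ (Ransford, 1995, Chapter 5).
- **(P3)** On $[-1,1]$, the unique minimizer in (P2) is $2^{1-n}T_n$, and $|T_n'|\le T_n'(1)=n^2$.

## 4 Factorization-Independent Ceilings

The results of this section hold at all hidden widths and need no invertibility or balance.

**Theorem 4.1 (One-step ceiling).** *Suppose $\Lambda\ne0$, and let $D$ be the Frobenius diameter of $\{\varphi\le\varphi(P)\}$. Every factorization of $P$ satisfies*

$$\eta_{\rm conn}(F)\le|\mathcal S(F)|\le4\left(\frac{D}{4\|\Lambda\|_F}\right)^{1/L}.\tag{1}$$

A first step that raises the loss may be followed by recovery. The next theorem allows for this, and for periodic or chaotic orbits.

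**Theorem 4.2 (All-time ceiling).** *Consider least squares with any target, and suppose $\Lambda\ne0$. From every factorization of $P$, the GD iterates with constant step $\eta$ satisfy*

$$\Big|\Big\{\eta\ge0:\ \sup_t\mathcal L(F^{(t)})<\infty\Big\}\Big|\le4\,\|\Lambda\|_2^{-\frac{2L-2}{L(2L-1)}}.\tag{2}$$

If $\varrho>0$, both bounds tend to $4/\varrho$ by Gelfand's formula. Appendix A proves them by applying (P1) to the predictor after one step and after $t$ steps.

## 5 The Capacity Law

The next lemma shows that the intermediate coefficients of $M_F$ obey no further constraint.

**Lemma 5.1 (Realization).** *Let $L\ge3$, let $P$ and $E$ be invertible, and put $V=E+(L-1)EP^\top P$. For arbitrary $A_2,\dots,A_{L-1}\in\mathbb R^{d\times d}$, the polynomial*

$$P-\eta V+\sum_{k=2}^{L-1}\eta^kA_k+(-\eta)^L\Lambda\tag{3}$$

*is a coefficientwise limit of response polynomials of factorizations of $P$ with hidden width $2d$.*

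The construction adds a second channel that does not affect the initial predictor. The update of the first layer writes into this channel, and the updates of later layers read from it.

**Theorem 5.2 (Capacity law).** *Let $P$ and $E$ be invertible, and let $K\subset[0,\infty)$ be compact with $0\in K$.*

1. *If $\operatorname{cap}K>1/\varrho$, then $\inf_{P(F)=P}\max_{\eta\in K}\|M_F(\eta)\|_F$ grows exponentially in $L$. For large $L$, no factorization of any width has $K\subset\mathcal S(F)$.*
2. *If $\operatorname{cap}K<1/\varrho$, then for every large $L$ some factorization of hidden width $2d$ has $K\subset\mathcal S(F)$. Moreover, every continuous $\gamma:K\to\mathbb R^{d\times d}$ with $\gamma(0)=P$ is a uniform limit, as $L\to\infty$, of responses of width-$2d$ factorizations of $P$.*

*In particular, $\sup_{P(F)=P}\eta_{\rm conn}(F)\to4/\varrho$.*

The proofs are in Appendix B. These networks fit the residual model $BP(F)A$ of Anonymous (2027): take $B=A^\top=(I\ \ 0)$ and complete the two end factors to square matrices.

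**Extra width is needed in general.** Take least squares with $P=I$ and $\Phi=2I$, so that $\varrho=1$. A square factorization has $G_\ell=-F_\ell^{-\top}$, and its $Ld$ singular values $\sigma$ multiply to one. Convexity of $z\mapsto\log(1+\eta e^z)$ gives

$$|\det M_F(\eta)|=\prod_\sigma(1+\eta\sigma^{-2})\ge(1+\eta)^{Ld}.$$

Hence $\|M_F(\eta)\|_F\ge\sqrt d\,(1+\eta)^L$, while stability requires $\|M_F(\eta)\|_F\le3\sqrt d$. The best threshold at width $d$ is therefore $3^{1/L}-1$, attained by identity factors. At width $2d$ it tends to $4$.

## 6 Chebyshev Factorizations and Global Convergence

For the identity problem, (1) is attained at every depth by square factors of norm less than two.

**Theorem 6.1 (Exact optimum).** *For the identity problem, over all widths,*

$$\max_{P(F)=I}\eta_{\rm conn}(F)=H_L:=2^{2-1/L}.$$

*A factorization is optimal if and only if $M_F(\eta)=T_L(1-2\eta/H_L)I$. One optimizer is*

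$$F_\ell=\sqrt{H_L}\,\sin\frac{(2\ell-1)\pi}{4L}\;I.$$

At $L=16$ the normalized optimum is about $61.3$, against $32$ for balanced factors. At $L=2$ the optimizer is the inverse pair of Anonymous (2027) with $\cosh(\Theta_{\rm sh}/2)=\sqrt2$. Its response touches $-1$ without crossing, so formula (19) of that paper needs a strict inequality in its hypothesis.

Slight damping turns the one-step gain into convergence.

**Theorem 6.2 (Asymptotically optimal convergence window).** *Consider least squares with $\Phi=0$ and invertible $P$. There is a square factorization from which GD drives the loss monotonically to zero for every*

$$0<\eta\le4(8L^2)^{-1/L}\,\|P\|_2^{-2+2/L}.$$

*From any factorization, the step sizes that keep the loss bounded have measure at most $4\|P\|_2^{-2+2/L}$.*

Thus the constant $4$ in (2) cannot be lowered. For $P=I$, identity factors diverge at every $\eta>2$, whereas $4(8L^2)^{-1/L}>2$ for all $L\ge10$. Appendix C contains both proofs.

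## 7 Depth-Uniform Behavior Near the Identity

We stay with the identity problem. Let $\mathcal F(L,\varepsilon)$ consist of the square factorizations of $I$, in any dimension, with $\max_\ell\|F_\ell-I\|_2\le\varepsilon$. Let $v(F)$ be the mean of $(\log\sigma)^2$ over the $Ld$ singular values of the factors. All constants in this section are absolute.

**Proposition 7.1 (The second-order term).** *There are $\varepsilon_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$ and $F\in\mathcal F(L,\varepsilon)$,*

$$\eta_{\rm conn}(F)\le2+4v(F)(1+C\varepsilon).$$

*If also $L\varepsilon\le1/4$, then*

$$\eta_{\rm conn}(F)\ge2+4v(F)\,(1-C\varepsilon-CL^5\varepsilon^4).$$

At fixed depth, every sufficiently small nonorthogonal perturbation with product $I$ therefore raises the threshold. This agrees with the 576 near-identity runs of Anonymous (2027, Appendix K.9), all of which exceed the balanced value. The term $L^5\varepsilon^4$ marks an actual transition.

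**Theorem 7.2 (Three regimes).** *Let $\underline\eta=\inf_{F\in\mathcal F(L,\varepsilon)}\eta_{\rm conn}(F)$. There are $c,C,L_0>0$ such that, for $L\ge L_0$ and $0<\varepsilon\le L^{-1/2}$:*

1. *if $\varepsilon\le cL^{-5/4}$, then $\underline\eta=2$, attained only by orthogonal factors;*
2. *if $CL^{-5/4}\le\varepsilon\le(\log L-C)/L$, then $2-\underline\eta\asymp\min\{L^5\varepsilon^6,\varepsilon\}$;*
3. *if $\varepsilon\ge(\log L+C)/L$, then $\underline\eta\asymp Le^{-2L\varepsilon}$.*

*Dimension two suffices to attain each order.*

The exponent $5/4$ comes from two competing effects at $\eta=2$. Spreading the singular values lowers the log-loss by order $L\varepsilon^2$. Noncommuting factors can stretch the product by order $(L\varepsilon)^3$, which raises it by order $(L\varepsilon)^6$. The final collapse occurs when the condition numbers of partial products reach order $L$. Appendices D and E give the proofs.

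## 8 Limitations and Conclusion

The product of the layer gradients fixes a capacity for the stable learning rates, and at large depth a factorization can use any set of smaller capacity. For general targets, our attaining factorizations depend on the target, may contain large weights, and control only the first step. Linear stability of a minimizer with nonzero predictor still requires steps of order at most $1/L$. We prove sharpness of the all-time ceiling only for zero target. The case $\operatorname{cap}K=1/\varrho$ and the least width that attains $4/\varrho$ remain open.

## A Proofs of the Ceilings

### A.1 Proof of Theorem 4.1

By Lemma 3.1, the functional $W\mapsto(-1)^L\langle W,\Lambda\rangle_F/\|\Lambda\|_F^2$ sends $M_F$ to a monic polynomial of degree $L$. It sends $\{\varphi\le\varphi(P)\}$ into an interval of length $D/\|\Lambda\|_F$. Subtract the midpoint and apply (P1) with $m=D/(2\|\Lambda\|_F)$. □

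### A.2 Proof of Theorem 4.2

Define $n_1=1$ and $n_{t+1}=1+(2L-1)n_t$, so that

$$n_t=\frac{(2L-1)^t-1}{2L-2}.$$

By induction, each $F^{(t)}_\ell$ is a polynomial in $\eta$ of degree at most $n_t$. Let $\widehat F^{(t)}_\ell$ be its coefficient of $\eta^{n_t}$. Then $\widehat P_t=P(\widehat F^{(t)})$ is the coefficient of $\eta^{Ln_t}$ in $P(F^{(t)})$, and $\widehat P_1=(-1)^L\Lambda$.

In the update $F_\ell-\eta Q_\ell^\top(P-\Phi)R_\ell^\top$ at time $t\ge1$, only the term containing $P$ can reach degree $n_{t+1}$. Hence $\widehat F^{(t+1)}_\ell=-\widehat Q_\ell^\top\widehat P_t\widehat R_\ell^\top$, where the partial products are those of $\widehat F^{(t)}$. Lemma 3.1, applied to $\widehat F^{(t)}$ with $E=\widehat P_t$, gives

$$\widehat P_{t+1}=(-1)^L\widehat P_t(\widehat P_t^\top\widehat P_t)^{L-1},\qquad\text{so}\qquad\|\widehat P_t\|_2=\|\Lambda\|_2^{(2L-1)^{t-1}}.$$

For a top singular pair $u,w$ of $\widehat P_t$, the polynomial $u^\top P(F^{(t)})w/\|\widehat P_t\|_2$ is monic of degree $Ln_t$. By (P1),

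$$\Big|\Big\{\eta:\sup_s\|P(F^{(s)})\|_2\le m\Big\}\Big|\le4\left(\frac m{2\|\widehat P_t\|_2}\right)^{1/(Ln_t)}.$$

As $t\to\infty$, the right side tends to the bound in (2), which is independent of $m$. Take the increasing union over $m\in\mathbb N$. □

## B Proof of the Capacity Law

### B.1 Proof of Lemma 5.1

Put $N=EP^\top$. For $\delta>0$ and $Y_2,\dots,Y_{L-1}\in\mathbb R^{d\times d}$, take

$$F_1=\begin{pmatrix}P\\0\end{pmatrix},\quad F_2=\begin{pmatrix}I&\delta I\\\delta Y_2&\delta^{-2}I\end{pmatrix},\quad F_\ell=\begin{pmatrix}I&0\\\delta(Y_\ell-Y_{\ell-1})&I\end{pmatrix}\ \ (2<\ell<L),\quad F_L=(I\ \ 0).$$

Set $Y_1=0$. Then $Q_1=(I\ \ \delta I)$ and $Q_\ell=(I\ \ 0)$ for $2\le\ell<L$. For $2\le\ell\le L$,

$$R_\ell=\begin{pmatrix}P\\\delta Y_{\ell-1}P\end{pmatrix},\qquad ER_\ell^\top=(N\ \ \delta NY_{\ell-1}^\top).$$

In particular $P(F)=P$.

Write the upper and lower blocks of the product of the first $\ell$ updated factors as $a_\ell$ and $\delta^{-1}b_\ell$, with $a_L=M_F(\eta)$. Direct multiplication gives

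$$a_2=(I-\eta N)(P-\eta E)-\delta^2\eta E,\qquad b_2=-\eta E+\delta^2Y_2(P-\eta E),$$

and, for the later layers,

$$a_\ell=(I-\eta N)a_{\ell-1}-\eta NY_{\ell-1}^\top b_{\ell-1},\qquad b_\ell=b_{\ell-1}+\delta^2(Y_\ell-Y_{\ell-1})a_{\ell-1}.$$

These recursions are polynomial in $\delta$. As $\delta\to0$, $M_F$ therefore tends coefficientwise to

$$(I-\eta N)^{L-1}(P-\eta E)+\eta^2\sum_{j=2}^{L-1}(I-\eta N)^{L-1-j}NY_j^\top E.$$

The first term agrees with (3) in degrees $0$, $1$ and $L$. Since $N$ and $E$ are invertible, the matrices $NY_j^\top E$ are arbitrary and each $(I-\eta N)^k$ has an invertible leading coefficient. Choosing $Y_2,Y_3,\dots,Y_{L-1}$ in turn prescribes the coefficients of degrees $L-1,L-2,\dots,2$. □

### B.2 Proof of Theorem 5.2

**Above the critical capacity.** Applying (P2) to the monic polynomial of Appendix A.1 gives $\max_K\|M_F\|_F\ge\|\Lambda\|_F(\operatorname{cap}K)^L$. Since $\|\Lambda\|_F^{1/L}\to\varrho$ and sublevel sets are bounded, part 1 follows.

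**Approximation below it.** Let $q_{L-2}$ be a minimizer of degree $L-2$ in (P2). Then $\|\Lambda\|_F\max_K|q_{L-2}|\to0$. Fix $H>0$ with $K\subset[0,H]$, and put

$$\psi_L(\eta)=\frac{H}{2(L-1)^2}\big[1-T_{L-1}(1-2\eta/H)\big].$$

We have $\psi_L(0)=0$, $\psi_L'(0)=1$, and $0\le\psi_L\le H/(L-1)^2$ on $[0,H]$. Given a matrix polynomial $p$ with $p(0)=P$, define

$$M(\eta)=p(\eta)-\psi_L(\eta)\big(V+p'(0)\big)+(-1)^L\eta^2q_{L-2}(\eta)\Lambda.$$

For large $L$ this has the form (3). Since $\|V\|_F=O(L)$, it tends to $p$ uniformly on $K$. Every response has constant term exactly $P$, so Lemma 5.1 gives $F$ with $\|M_F(\eta)-M(\eta)\|_F\le\eta/L$ on $[0,H]$. The Weierstrass theorem and a diagonal argument give the claim about $\gamma$.

**Stability below it.** For small $\kappa>0$, both $E$ and $EP^\top P$ lie in the interior of the convex cone

$$\mathcal C=\{\Delta:\langle E,\Delta\rangle_F\ge\kappa\|\Delta\|_F\}.$$

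By differentiability, there is $r>0$ such that $\varphi(P-\Delta)\le\varphi(P)$ whenever $\Delta\in\mathcal C$ and $\|\Delta\|_F\le r$. Use the construction above with $p(\eta)=P-a\eta E$ and $a=r/(2H\|E\|_F)$. Uniformly on $K$,

$$P-M_F(\eta)=\eta\,\big(aE+o(1)\big)+L\psi_L(\eta)\big(EP^\top P+o(1)\big).$$

For large $L$ this lies in $\mathcal C$ and has norm at most $r/2+o(1)$. Hence $K\subset\mathcal S(F)$. Taking $K=[0,H]$ in both parts gives the limit $4/\varrho$. □

## C Chebyshev Factorizations

From now on, write $\tau=\operatorname{tr}/d$ and $\|W\|_\tau=\|W\|_F/\sqrt d$. If $x_\ell>0$ and $\prod_\ell x_\ell=1$, the factors $\sqrt{x_\ell}\,I$ in the identity problem have response $\prod_\ell(x_\ell-\eta)\,I$.

### C.1 Proof of Theorem 6.1

Here $\Lambda=I$ and $D=2\sqrt d$, so (1) gives $\eta_{\rm conn}\le H_L$. The polynomial $T_L(1-2\eta/H_L)$ has leading coefficient $(-1)^L$, constant term $1$, and roots $x_\ell=H_L\sin^2\frac{(2\ell-1)\pi}{4L}$. It thus equals $\prod_\ell(x_\ell-\eta)$, with $\prod_\ell x_\ell=1$. Its modulus is at most one on $[0,H_L]$, which proves attainment.

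Conversely, suppose $\eta_{\rm conn}(F)=H_L$. Then $q=\tau(M_F)$ has leading coefficient $(-1)^L$ and satisfies $|q|\le\|M_F\|_\tau\le1$ on $[0,H_L]$. By (P3), $q(\eta)=T_L(1-2\eta/H_L)$. At the $L+1$ points where $|q|=1$, equality in Cauchy–Schwarz gives $M_F=qI$. Both sides have degree $L$, so they coincide. □

### C.2 Proof of Theorem 6.2

The measure bound is (2) with $\|\Lambda\|_2=\|P\|_2^{2L-1}$.

**Construction.** First let $d=1$ and $P=1$. Put $w=4(8L^2)^{-1/L}$, and choose $y>1$ with $T_L(y)=4L^2$. Since $T_2(3)=17$ and $T_{n+1}(3)\ge5T_n(3)$, we have $y\le3$. The polynomial

$$q(\eta)=\frac{T_L(y-2\eta/w)}{4L^2}$$

has constant term $1$ and leading coefficient $(-1)^L$. Its roots $x_\ell$ lie in $[a,b]$, where $a=w(y-1)/2>0$ and $b=w(y+1)/2\in[w,2w]$. Initialize $f_\ell=\sqrt{x_\ell}$. Since $|q|\le1$ on $[0,b]$, the first step does not increase the loss for $\eta\le b$.

**After the first step.** GD acts by $f_\ell\mapsto f_\ell(1-\eta s_\ell)$, where $s_\ell=\prod_{j\ne\ell}f_j^2$. After one step,

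$$s_\ell=x_\ell\prod_{j\ne\ell}(x_j-\eta)^2.$$

If $0<\eta<a$, then $\eta s_\ell\le\eta/x_\ell<1$. If $\eta\in[a,b]$, the mean value theorem and (P3) give

$$\prod_{j\ne\ell}|x_j-\eta|\le\max_{[a,b]}|q'|\le\frac1{2w},\qquad\text{so}\qquad\eta s_\ell\le\frac{b^2}{4w^2}\le1.$$

While all $\eta s_\ell\le1$, no $|f_\ell|$ increases, so this condition persists. If $B>0$ bounds $f_1^2$ along the orbit, the products satisfy $|p_{t+1}|\le|p_t|(1-\eta p_t^2/B)$ for $t\ge1$. Hence $|p_t|$ decreases to zero.

**General predictors.** Take a singular value decomposition $P=U_1\Sigma U_2^\top$. Use the factors $\sqrt{x_\ell}\,\Sigma^{1/L}$, with $U_1$ and $U_2^\top$ absorbed into the end layers. The dynamics decouple, and the mode with singular value $\sigma$ follows the scalar dynamics with step $\eta\sigma^{2-2/L}\le w$. □

## D Stability Estimates Near the Identity

Let $F\in\mathcal F(L,\varepsilon)$, with $\varepsilon$ below a small absolute constant. The constants $c,C>0$ are absolute and may change between lines. Put $\Psi(\eta)=\|M_F(\eta)\|_\tau^2$, so that stability means $\Psi\le1$.

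### D.1 Steps below the balanced boundary

Define

$$N_\ell=R_\ell^{-1}\big(I-(F_\ell^\top F_\ell)^{-1}\big)R_\ell,\qquad\nu=\sum_\ell\|N_\ell\|_2.$$

The middle matrix has norm at most $3\varepsilon$, so $|\tau(N_\ell)|\le3\varepsilon$. Let $k=(1+\varepsilon)/(1-\varepsilon)$. Since $R_\ell^{-1}=F_L\cdots F_\ell$, the condition number of $R_\ell$ is at most $k^{\min\{\ell-1,L-\ell+1\}}$. Summing two geometric series gives $\nu\le3(k^{L/2+1}-1)$. Consequently,

$$\nu\le CL\varepsilon\ \text{ if }L\varepsilon\le\tfrac14,\qquad\qquad\nu\le Ce^{L\varepsilon}\ \text{ if }\varepsilon\le L^{-1/2}.\tag{4}$$

**Lemma D.1.** *If $\nu\le L/2$, then $\eta_{\rm conn}\ge2-3\varepsilon$. If $\bar\nu\ge\max\{\nu,L\}$, then $\eta_{\rm conn}\ge cL/\bar\nu^2$.*

*Proof.* Let $\eta\le1/2$ and $s=\eta/(1-\eta)\le2\eta$. Since $F_\ell-\eta F_\ell^{-\top}=F_\ell(I-\eta(F_\ell^\top F_\ell)^{-1})$, telescoping gives

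$$M_F(\eta)=(1-\eta)^L(I+sN_L)\cdots(I+sN_1).\tag{5}$$

If $\nu\le L/2$, this yields $\|M_F\|_2\le e^{-L\eta+2\eta\nu}\le1$. For $1/2\le\eta\le2-3\varepsilon$, every $\sigma\in[1-\varepsilon,1+\varepsilon]$ satisfies $|\sigma-\eta/\sigma|\le1$, so every updated factor has norm at most one. This proves the first claim.

For $\eta\le1/(2\bar\nu)$, the matrix product in (5) differs from $I+s\sum_\ell N_\ell$ by at most $(s\bar\nu)^2$ in operator norm. Therefore

$$\Psi(\eta)\le\exp\big(-2L\eta+12\varepsilon L\eta+C\eta^2\bar\nu^2\big),$$

which is at most one for $\eta\le cL/\bar\nu^2$. □

### D.2 Proof of Proposition 7.1

Successive polar decompositions give $F_\ell=C_\ell e^{Z_\ell}C_{\ell-1}^\top$, with $C_0=I$, $C_\ell$ orthogonal and $Z_\ell$ symmetric. The product $e^{Z_L}\cdots e^{Z_1}=C_L^\top$ is orthogonal. Also,

$$\|Z_\ell\|_2\le2\varepsilon,\qquad\sum_\ell\tau(Z_\ell)=0,\qquad v=\frac1L\sum_\ell\|Z_\ell\|_\tau^2\le4\varepsilon^2.$$

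If $v=0$, then $\Psi=(1-\eta)^{2L}$ and the threshold is $2$. Assume $v>0$.

**The determinant term.** For $|\eta-2|\le3\varepsilon$, put

$$\lambda=\frac{\eta+1}{\eta-1}=3+O(\varepsilon),\qquad B_\ell=\cosh Z_\ell-\lambda\sinh Z_\ell\succ0,\qquad X=B_1\cdots B_LB_L\cdots B_1.$$

Since $e^{Z_\ell}-\eta e^{-Z_\ell}=(1-\eta)B_\ell$, we have $\Psi=(\eta-1)^{2L}\tau(X)$. By Jensen's inequality, $J:=\log\tau(X)-\tau(\log X)\ge0$. Taking determinants gives $\tau(\log X)=2\sum_\ell\tau(\log B_\ell)$. For $|z|\le2\varepsilon$,

$$\log(\cosh z-\lambda\sinh z)=-\lambda z-4z^2+O(\varepsilon z^2).$$

It follows that

$$\frac{\log\Psi(\eta)}{2L}=\log(\eta-1)-4v+O(\varepsilon v)+\frac J{2L}.\tag{6}$$

This is positive at $\eta=2+4v(1+C\varepsilon)$, which proves the upper bound.

**The Jensen gap.** Assume $L\varepsilon\le1/4$. Put $\Sigma=\sum_\ell Z_\ell$, $\zeta=\sum_\ell\|Z_\ell\|_\tau\le L\sqrt v$, and

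$$X_s=e^{sZ_1}\cdots e^{sZ_L}e^{sZ_L}\cdots e^{sZ_1}.$$

The first derivative at $s=0$ is $2\Sigma$. The second is symmetric, so it equals its symmetrization $4\Sigma^2$. The third derivative is a sum of products with three matrices $Z_i,Z_j,Z_k$ inserted. Bounding one in $\|\cdot\|_\tau$ and everything else in operator norm gives

$$\|X_s-I-2s\Sigma-2s^2\Sigma^2\|_\tau\le C(L\varepsilon)^2\zeta\qquad(|s|\le4).$$

Now $X_1=I$ and $\|\Sigma\|_2\le1/2$. Taking $s=1$ and inverting $I+\Sigma$ gives $\|\Sigma\|_\tau\le C(L\varepsilon)^2\zeta$. Taking $s=-\lambda$ then gives $\|X_{-\lambda}-I\|_\tau\le C(L\varepsilon)^2\zeta$.

Since $\|B_\ell-e^{-\lambda Z_\ell}\|_\tau\le C\varepsilon\|Z_\ell\|_\tau$, replacing the factors one at a time yields

$$\|X-I\|_\tau\le C(\varepsilon+L^2\varepsilon^2)L\sqrt v.$$

The spectrum of $X$ lies in $[1/C,C]$, so $J\le\tau(X-I-\log X)\le C\|X-I\|_\tau^2$. Thus (6) gives

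$$\frac{\log\Psi(\eta)}{2L}\le\eta-2-4v+C(\varepsilon+L^5\varepsilon^4)v\qquad(|\eta-2|\le3\varepsilon).$$

By (4) and Lemma D.1, all of $[0,2-3\varepsilon]$ is stable. Together these prove the lower bound. □

## E Proof of Theorem 7.2

### E.1 Lower bounds on the threshold

Part 1 follows from Proposition 7.1.

In part 2, if $L\varepsilon\le1/4$, that proposition and $v\le4\varepsilon^2$ give $2-\underline\eta\le CL^5\varepsilon^6$. Otherwise, (4) and $L\varepsilon\le\log L-C$ give $\nu\le L/2$, so $2-\underline\eta\le3\varepsilon$ by Lemma D.1. In both cases, $2-\underline\eta\le C\min\{L^5\varepsilon^6,\varepsilon\}$.

In part 3, apply Lemma D.1 with $\bar\nu=Ce^{L\varepsilon}$. It remains to construct matching examples with $d=2$.

### E.2 Part 2 when $L\varepsilon\le20$

Let $a=c_0L\varepsilon$ for a small absolute $c_0>0$. With $S=\operatorname{diag}(\frac12,-\frac12)$ and $U=e_1e_2^\top$, put

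$$(A_1,A_2,A_3,A_4)=(-aS,\ aU,\ aS,\ -ae^aU).$$

Since $e^{aS}Ue^{-aS}=e^aU$, we have $e^{A_4}e^{A_3}e^{A_2}e^{A_1}=I$. Use $n=\lfloor L/4\rfloor$ consecutive copies of each $e^{A_i/n}$ and pad with identities. This factorization lies in $\mathcal F(L,\varepsilon)$.

At $\eta=2$, the negative of an updated factor is $\exp[-(A_i+2A_i^\top)/n]+O(a^2/n^2)$. Hence $(-1)^LM_F(2)=W+O(a^2/L)$, where

$$W=\exp\big[ae^a(U+2U^\top)\big]\,\exp\big[-a(e^{-3a}U+2e^{3a}U^\top)\big].$$

The two exponents sum to $4a^2(U-U^\top)-a^3(4U+8U^\top)+O(a^4)$. Their commutator is diagonal and $O(a^3)$. The Baker–Campbell–Hausdorff formula therefore gives $W_{12}+W_{21}=-12a^3+O(a^4)$. Also $\det W=1$.

Every real $2\times2$ matrix $Y$ satisfies $\|Y\|_F^2\ge2\det Y+(Y_{12}+Y_{21})^2$. Consequently,

$$\Psi(2)\ge1-\frac{Ca^2}L+\frac12\Big(12a^3-Ca^4-\frac{Ca^2}L\Big)^2\ge1+a^6,$$

provided $c_0$ is small and $La^4=c_0^4L^5\varepsilon^4$ is large. On $[1,2]$ each updated factor has norm at most $1+C\varepsilon$, so $|\Psi'|\le CL$. Thus $\eta_{\rm conn}\le2-ca^6/L$, and $a^6/L\asymp L^5\varepsilon^6$.

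### E.3 Part 2 when $L\varepsilon\ge20$

For small $\theta>0$, the matrix

$$A_\theta=\begin{pmatrix}\cos\theta&2\sin\theta\\-\frac12\sin\theta&\cos\theta\end{pmatrix}$$

is conjugate to a rotation by $\theta$ and satisfies $\|A_\theta-I\|_2\le3\theta$. Its update is

$$A_\theta-\eta A_\theta^{-\top}=(1-\eta)\cos\theta\,I+\sin\theta\,\Omega,\qquad\Omega=\begin{pmatrix}0&2-\eta/2\\2\eta-1/2&0\end{pmatrix}.\tag{7}$$

Take every factor equal to $A_\theta$, with $\theta=2\pi\lfloor L\varepsilon/20\rfloor/L\asymp\varepsilon$. This lies in $\mathcal F(L,\varepsilon)$. At $\eta=2-\theta/2$, the matrix (7) has a real eigenvalue of modulus

$$1+\big(\sqrt{7/2}-\tfrac12\big)\theta+O(\theta^2)\ge1+\theta.$$

Since $L\theta\ge2\pi$, we get $\Psi\ge\frac12(1+\theta)^{2L}>1$. Hence $\eta_{\rm conn}\le2-c\varepsilon$.

### E.4 Part 3

Choose an integer $m\equiv L\pmod2$ with $20/\varepsilon\le m<20/\varepsilon+2$. Put $\theta=2\pi/m$, $r=1+\varepsilon$ and $n=(L-m)/2$, which is positive for large $L$. In order, use $n$ copies of $\operatorname{diag}(r,r^{-1})$, then $m$ copies of $A_\theta$, then $n$ copies of $\operatorname{diag}(r^{-1},r)$. This lies in $\mathcal F(L,\varepsilon)$.

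Let $0<\eta\le1/L$, and let $W$ be the $m$th power of (7). We have $\Omega^2=-\omega^2I$ with $\omega=(1-\frac{17}4\eta+\eta^2)^{1/2}$. Writing $z=(1-\eta)\cos\theta+i\omega\sin\theta$,

$$W=\operatorname{Re}(z^m)I+\operatorname{Im}(z^m)\,\Omega/\omega.$$

Here $|z|=1+O(\eta)$ and $\arg z=\theta-\frac98\eta\sin\theta\cos\theta+O(\theta\eta^2)$. Thus $2\pi-m\arg z\asymp\eta$, which gives $|W_{21}|\ge c\eta$ and $W_{ii}=1+O(L\eta)$.

With $\alpha=r-\eta/r$ and $\beta=1/r-\eta r$,

$$M_F(\eta)=\operatorname{diag}(\beta,\alpha)^n\,W\,\operatorname{diag}(\alpha,\beta)^n.$$

The diagonal entries are $(\alpha\beta)^nW_{ii}=1+O(L\eta)$. The $(2,1)$ entry has modulus $\alpha^{2n}|W_{21}|\ge c\eta e^{L\varepsilon}$, because $m\varepsilon\le22$ and $L\varepsilon^2\le1$. Therefore

$$\Psi(\eta)\ge1-CL\eta+c\eta^2e^{2L\varepsilon}.$$

This exceeds one at $\eta=C'Le^{-2L\varepsilon}$ for a large absolute $C'$. That step is at most $1/L$ once $L\varepsilon\ge\log L+\frac12\log C'$. Hence $\eta_{\rm conn}\le C'Le^{-2L\varepsilon}$, which completes the proof. □
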